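# Soundness and Representation in Dynamic Preference Logic: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postulates of iterated belief change can be expressed by axioms of Dynamic Preference Logic. The main theorem of Souza, Vieira and Moreira on this subject says that a union of sound axiom systems is sound for the intersection of the corresponding classes of operators. We give a five-sentence proof that uses only the truth conditions of the language. It applies to arbitrary classes of dynamic models, without the closure assumption of the original. We also derive their seven characterisations of generalised postulates from one short lemma, after correcting four definitions for which the printed equivalences fail. For lexicographic contraction we reprove the one direction they state, the validity of the axioms. We prove no completeness result.

## 1. Introduction

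Belief Change asks how an agent should adjust her beliefs when she learns something new. The AGM postulates [1] govern a single adjustment. Iterated Belief Change, following Darwiche and Pearl [2], also constrains the plausibility order that will guide the next one.

Segerberg [3] brought such changes into the object language of a modal logic, and van Benthem [4] treated them as transformations of models. Girard's Dynamic Preference Logic (DPL) [5] belongs to the second tradition.

Souza, Vieira and Moreira [6] use DPL to pass from postulates to proof systems in two stages. They first associate axiom schemata with each postulate. Their main theorem [6, Theorem 52] then shows that sound systems can be combined. Its proof treats an empty intersection separately and reduces to a single operator by an auxiliary proposition. It then uses the fact, left to the reader, that the inference rules preserve validity for that operator. This step depends on the operator being closed over the chosen class of models.

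We argue instead with the points at which all theorems of the given systems are true. No modality leads out of this class of points, and the theorem follows at once. Our contributions are:

- a proof of the main theorem with no case distinction, auxiliary result or closure assumption (Theorem 14);
- a single lemma from which all seven characterisations of generalised postulates in [6] follow (Lemma 5, Propositions 7 and 9), once four definitions are corrected (Fact 10);
- a direct proof that the axioms for lexicographic contraction are valid for compliant operators (Proposition 12).

The main theorem is elementary, so the saving in length there is small. The larger saving is in the representation results that supply its hypotheses. Both arguments adapt standard ideas of Modal Logic, which we credit in Section 5.

Sections 2 and 3 recall the postulates and the logic, and Section 4 states the results. Sections 5 and 6 discuss related work and limitations. All proofs are in the Appendix. The proof of Theorem 14 needs only Section 3 and Definition 13.

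## 2. Preliminaries

Following Grove [7], we represent a belief state by a preorder $\leq$ on possible worlds, with lower worlds more plausible. We write $u<w$ when $u\leq w$ and $w\not\leq u$. For an input formula $\varphi$, the relation after the change is $\leq'$, with strict part $<'$. A $\varphi$-*world* is a world satisfying $\varphi$.

### 2.1. Iterated Belief Revision

The postulates of Darwiche and Pearl [2] and the Recalcitrance postulate of Nayak et al. [8] read as follows.

- **(DP1)** $\leq$ and $\leq'$ agree on the $\varphi$-worlds.
- **(DP2)** $\leq$ and $\leq'$ agree on the $\neg\varphi$-worlds.
- **(DP3)** If $u\vDash\varphi$, $w\vDash\neg\varphi$ and $u<w$, then $u<'w$.
- **(DP4)** If $u\vDash\varphi$, $w\vDash\neg\varphi$ and $u\leq w$, then $u\leq' w$.
- **(Rec)** If $u\vDash\varphi$ and $w\vDash\neg\varphi$, then $u<'w$.

Together, (DP1), (DP2) and (Rec) determine *lexicographic revision*.

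### 2.2. Iterated Belief Contraction

Chopra et al. [9] give four postulates for contraction. Of these, (CR1) is (DP2) and (CR2) is (DP1). Postulates (CR3) and (CR4) are (DP3) and (DP4) with the hypotheses on the worlds changed to $u\vDash\neg\varphi$ and $w\vDash\varphi$.

*Lexicographic contraction* [10] ranks the $\varphi$-worlds and the $\neg\varphi$-worlds separately and merges the two rankings level by level. Definition 11 gives the form of its postulate (LC) that we need.

## 3. Dynamic Preference Logic

We use the language and semantics of [6]. Fix a nonempty set $P$ of propositional letters, and let $\mathcal L_0$ be the propositional language over $P$.

**Definition 1.** The language $\mathcal L_\leq(\star)$ is generated by
$$\xi::=p\mid\neg\xi\mid\xi\wedge\xi\mid A\xi\mid[\leq]\xi\mid[<]\xi\mid[\star\varphi]\xi,$$
where $p\in P$ and $\varphi\in\mathcal L_0$. The *boxes* are $A$, $[\leq]$, $[<]$ and all $[\star\varphi]$. A formula is *static* if $\star$ does not occur in it. We abbreviate $\neg[<]\neg\xi$ by $\langle<\rangle\xi$, and $\xi\wedge\neg\langle<\rangle\xi$ by $\mu\xi$.

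**Definition 2.** A *preference model* is a triple $M=\langle W,\leq,v\rangle$, where $\leq$ is a preorder on $W$ with well-founded strict part and $v:P\to2^W$. A *dynamic operator* $\star$ assigns to each such $M$ and each $\varphi\in\mathcal L_0$ a preference model $\star(M,\varphi)$ with the same worlds and valuation. A *dynamic model* is a pair $D=\langle M,\star\rangle$.

An operator is *closed over* a class $\mathfrak M$ of preference models if $\star(M,\varphi)\in\mathfrak M$ for all $M\in\mathfrak M$ and all $\varphi$. For a class $\mathfrak C$ of operators closed over $\mathfrak M$, the class $\langle\mathfrak M,\mathfrak C\rangle$ consists of all $\langle M,\star\rangle$ with $M\in\mathfrak M$ and $\star\in\mathfrak C$. We shorten $\langle\mathfrak M,\{\star\}\rangle$ to $\langle\mathfrak M,\star\rangle$.

The four modal truth clauses of [6] can be written as one.

**Definition 3.** A *point* of $D=\langle M,\star\rangle$ is a triple $s=(M,\star,w)$ with $w\in W$. Its *successors* are as follows.

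| Box $\Box$ | $\Box$-successors of $(M,\star,w)$ |
|---|---|
| $A$ | $(M,\star,u)$ for all $u\in W$ |
| $[\leq]$ | $(M,\star,u)$ for all $u\leq w$ |
| $[<]$ | $(M,\star,u)$ for all $u<w$ |
| $[\star\varphi]$ | $(\star(M,\varphi),\star,w)$ |

We put $s\vDash p$ iff $w\in v(p)$, read $\neg$ and $\wedge$ classically, and put
$$s\vDash\Box\xi\quad\text{iff}\quad t\vDash\xi\text{ for every }\Box\text{-successor }t\text{ of }s.\tag{1}$$
We also write $D,w\vDash\xi$ for $s\vDash\xi$. A formula is *valid* in a dynamic model if it holds at all its points, and valid in a class if it is valid in every member.

## 4. Iterated Belief Change and DPL

Most postulates of Section 2 say that certain pairs of one relation also belong to another. Since formulas need not distinguish all worlds, the generalised postulates of [6] let the lower world of a pair be replaced by a witness for a given formula. We treat this pattern once.

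Fix $D=\langle M,\star\rangle$ and $\varphi\in\mathcal L_0$. Let $D'=\langle\star(M,\varphi),\star\rangle$, with relations $\leq'$ and $<'$, and let $U=W\times W$. The symbol $\lhd$ ranges over $\leq$ and $<$. To each of the five relations we attach a pair of boxes:
$$\mathsf P_{\lhd}=[\lhd][\star\varphi],\qquad \mathsf P_{\lhd'}=[\star\varphi][\lhd],\qquad \mathsf P_U=A[\star\varphi].$$
For each such relation $R$, Definition 3 gives
$$D,w\vDash\mathsf P_R\,\xi\quad\text{iff}\quad D',u\vDash\xi\text{ for every }u\text{ with }u\,R\,w.\tag{2}$$
A propositional formula $\alpha$ holds at the same worlds in $D$ and $D'$. Hence
$$[\star\varphi](\alpha\to\xi)\quad\text{is equivalent to}\quad\alpha\to[\star\varphi]\xi.\tag{3}$$

**Definition 4.** Let $\alpha,\beta\in\mathcal L_0$, and let $R,S$ be among the five relations. The *transfer condition* $\mathrm{Tr}(\alpha,\beta,R,S)$ requires, for every $\alpha$-world $u$, $\beta$-world $w$ and $\xi\in\mathcal L_\leq(\star)$:

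> if $u\,R\,w$ and $D',u\vDash\xi$, then some $\alpha$-world $x$ has $x\,S\,w$ and $D',x\vDash\xi$.

**Lemma 5.** *For fixed $D,\varphi,\alpha,\beta,R,S$ as above, the following are equivalent:*

- *(a) $\mathrm{Tr}(\alpha,\beta,R,S)$ holds;*
- *(b) $\mathsf P_S(\alpha\to\xi)\to(\beta\to\mathsf P_R(\alpha\to\xi))$ is valid in $D$ for every $\xi$;*
- *(c) $\mathsf P_S\,\xi\to(\beta\to\mathsf P_R(\alpha\to\xi))$ is valid in $D$ for every $\xi$.*

From now on, a schema stands for all its instances with $\varphi\in\mathcal L_0$ and $\xi\in\mathcal L_\leq(\star)$.

### 4.1. Postulates for Iterated Belief Revision in DPL

**Definition 6.** An operator $\star$ is *$\mathfrak M$-$X$-compliant* if the conditions in row $X$ hold for all $M\in\mathfrak M$, all $\varphi\in\mathcal L_0$ and both choices of $\lhd$.

| $X$ | Conditions |
|---|---|
| DP1 | $\mathrm{Tr}(\varphi,\varphi,\lhd',\lhd)$ and $\mathrm{Tr}(\varphi,\varphi,\lhd,\lhd')$ |
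| DP2 | $\mathrm{Tr}(\neg\varphi,\neg\varphi,\lhd',\lhd)$ and $\mathrm{Tr}(\neg\varphi,\neg\varphi,\lhd,\lhd')$ |
| DP3 | $\mathrm{Tr}(\varphi,\neg\varphi,<,<')$ |
| DP4 | $\mathrm{Tr}(\varphi,\neg\varphi,\leq,\leq')$ |
| Rec | $\mathrm{Tr}(\varphi,\neg\varphi,U,\leq')$ and (Sep) |

Here (Sep) says that $w\not\leq'u$ whenever $u\vDash\varphi$ and $w\vDash\neg\varphi$.

Each postulate of Section 2.1 implies the corresponding compliance, with witness $x=u$.

**Proposition 7** (cf. [6, Propositions 26, 30, 33, 36, 39]). *Let $\star$ be closed over $\mathfrak M$. For each $X$ below, $\star$ is $\mathfrak M$-$X$-compliant iff the schemata for $X$ are valid in $\langle\mathfrak M,\star\rangle$.*
$$\begin{array}{ll}
\text{DP1}&[\lhd][\star\varphi]\xi\to(\varphi\to[\star\varphi][\lhd](\varphi\to\xi))\\
&[\star\varphi][\lhd]\xi\to(\varphi\to[\lhd](\varphi\to[\star\varphi]\xi))\\
\text{DP2}&[\lhd][\star\varphi]\xi\to(\neg\varphi\to[\star\varphi][\lhd](\neg\varphi\to\xi))\\
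&[\star\varphi][\lhd]\xi\to(\neg\varphi\to[\lhd](\neg\varphi\to[\star\varphi]\xi))\\
\text{DP3}&[\star\varphi][<](\varphi\to\xi)\to(\neg\varphi\to[<][\star\varphi](\varphi\to\xi))\\
\text{DP4}&[\star\varphi][\leq](\varphi\to\xi)\to(\neg\varphi\to[\leq][\star\varphi](\varphi\to\xi))\\
\text{Rec}&[\star\varphi][<]\xi\to(\neg\varphi\to A(\varphi\to[\star\varphi]\xi))\\
&\varphi\to[\star\varphi][\leq]\varphi
\end{array}$$

### 4.2. Postulates for Iterated Belief Contraction in DPL

The cases DP2 and DP1 already cover (CR1) and (CR2).

**Definition 8.** An operator is *$\mathfrak M$-CR3-compliant* if $\mathrm{Tr}(\neg\varphi,\varphi,<,<')$ holds for all $M\in\mathfrak M$ and $\varphi\in\mathcal L_0$. It is *$\mathfrak M$-CR4-compliant* if the same is true of $\mathrm{Tr}(\neg\varphi,\varphi,\leq,\leq')$.

**Proposition 9** (cf. [6, Propositions 43, 45]). *Let $\star$ be closed over $\mathfrak M$. For each $X$ below, $\star$ is $\mathfrak M$-$X$-compliant iff the schema for $X$ is valid in $\langle\mathfrak M,\star\rangle$.*
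$$\begin{array}{ll}
\text{CR3}&[\star\varphi][<](\neg\varphi\to\xi)\to(\varphi\to[<][\star\varphi](\neg\varphi\to\xi))\\
\text{CR4}&[\star\varphi][\leq](\neg\varphi\to\xi)\to(\varphi\to[\leq][\star\varphi](\neg\varphi\to\xi))
\end{array}$$

The schemata of Propositions 7 and 9 are those of [6], but four of our compliance notions differ from the printed ones. In the second condition for DP2, called (DP2b) there, the witness must satisfy $u\lhd'x$ instead of $x\lhd'w$. In the conditions for Rec, CR3 and CR4, the formula $\xi$ ranges only over static formulas, although the schemata range over all formulas. These appear to be misprints, and they have to be corrected.

**Fact 10.** *(i) Validity of the DP2 schemata does not imply (DP2b) as printed in [6]. (ii) For each of Rec, CR3 and CR4, compliance restricted to static $\xi$ does not imply validity of the unrestricted schemata.*

If $\xi$ is restricted to static formulas in both the conditions and the schemata, our proofs of Lemma 5 and Propositions 7 and 9 apply unchanged.

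We turn to lexicographic contraction. Given $M$ and $\varphi$, the *height* $h(w)\in\{1,2,\dots\}\cup\{\infty\}$ is the supremum of the lengths $n$ of chains $w_1<\dots<w_n=w$ whose members all agree with $w$ on $\varphi$.

**Definition 11.** An operator is *$\mathfrak M$-LC-compliant* if, for all $M\in\mathfrak M$, all $\varphi\in\mathcal L_0$ and all worlds $u,w$ with $h(w)$ finite,
$$u\leq'w\quad\text{iff}\quad h(u)\leq h(w).$$

In [6] this comparison is imposed on all pairs of worlds. Well-founded models can contain worlds of infinite height, and our weaker requirement needs no convention for comparing two of them.

As in [6], let $dg_\chi(1)=\chi$ and $dg_\chi(n+1)=\chi\wedge\langle<\rangle dg_\chi(n)$. Put $H_n=\mu\,dg_\varphi(n)\vee\mu\,dg_{\neg\varphi}(n)$.

**Proposition 12** (cf. [6, Proposition 47]). *If $\star$ is closed over $\mathfrak M$ and $\mathfrak M$-LC-compliant, the following schemata are valid in $\langle\mathfrak M,\star\rangle$ for every $n\geq1$:*
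$$H_n\to\Big([\star\varphi][\leq]\xi\leftrightarrow\bigwedge_{1\leq i\leq n}A(H_i\to[\star\varphi]\xi)\Big),$$
$$H_n\to\Big([\star\varphi][<]\xi\leftrightarrow\bigwedge_{1\leq i<n}A(H_i\to[\star\varphi]\xi)\Big).$$

The four schemata of [6] are obtained by separating the two directions of each equivalence, splitting the formulas $H_i$ into their disjuncts, and conjoining instances.

### 4.3. Combining Axiomatisations for DPL

**Definition 13.** For a class $\mathfrak D$ of dynamic models, $Log(\mathfrak D)$ is the set of formulas valid in $\mathfrak D$. For $\Sigma\subseteq\mathcal L_\leq(\star)$, $Log(\Sigma)$ is the least set containing $\Sigma$ and closed under *modus ponens* and *necessitation*, the rule that infers $\Box\xi$ from $\xi$ for every box $\Box$. The system $\Sigma$ is *sound* for $\mathfrak D$ if $Log(\Sigma)\subseteq Log(\mathfrak D)$.

As in [6], there is no rule of uniform substitution. We can now state the main theorem.

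**Theorem 14.** *For each $i\in I$, let $\mathfrak D_i$ be any class of dynamic models and let $\Sigma_i$ be sound for $\mathfrak D_i$. Then*
$$Log\Big(\bigcup_{i\in I}\Sigma_i\Big)\subseteq Log\Big(\bigcap_{i\in I}\mathfrak D_i\Big).$$

Taking $\mathfrak D_i=\langle\mathfrak M,\mathfrak C_i\rangle$ gives Theorem 52 of [6] at full strength:
$$Log\Big(\bigcup_{i\in I}\Sigma_i\Big)\subseteq Log\Big(\Big\langle\mathfrak M,\bigcap_{i\in I}\mathfrak C_i\Big\rangle\Big).$$

The argument of [6] could be trimmed to about the length of ours, but it would still need closure. Without closure, necessitation need not preserve validity. For example, let $M$ consist of two incomparable worlds, and let $\star(M,p)$ put one strictly below the other. Then $[<]\bot$ is valid in $\langle M,\star\rangle$ and $[\star p][<]\bot$ is not.

We use closure only in applications, to pass from the validity of individual schemata to the soundness that Theorem 14 assumes.

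**Corollary 15.** *Let $Q$ be a nonempty set of postulates among DP1–DP4, Rec, CR3, CR4 and LC. Let $\mathfrak C$ consist of the operators that are closed over $\mathfrak M$ and $\mathfrak M$-$X$-compliant for every $X\in Q$. Then the union of the schemata for $Q$ is sound for $\langle\mathfrak M,\mathfrak C\rangle$.*

The choice $Q=\{\text{DP1},\text{DP2},\text{Rec}\}$ covers lexicographic revision.

## 5. Related Work

The closest work is [6], to which the framework, the generalised postulates, the schemata and the original theorem are due. We know of no other published proof of that theorem. For the characterisations, [6] argues each direction separately for DP1, DP3 and Rec, and leaves the other four cases to analogy. Here all seven come from Lemma 5. Earlier, Souza and Moreira [11] characterised postulates over models whose worlds are valuations of finitely many letters, so that formulas distinguish all worlds.

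The ideas behind our proofs are not new. Van Benthem [4, 12] analyses belief change postulates by modal correspondence and treats updates as transitions in a universe of models. Wang and Cao [13] take a similar view of public announcements. Definition 3 adopts this view.

The proof of Theorem 14 rests on the fact that the local consequences of a set closed under necessitation are again closed under necessitation. This is the mechanism of the familiar reduction of global to local consequence; see Kracht [14] and, on the two perspectives, de Rijke and Sturm [15]. Lemma 5 is a guarded form, restricted to definable sets, of the textbook correspondence between $[S]p\to[R]p$ and $R\subseteq S$ [16]. Our contribution is to show that these two facts suffice for the main theorem and the seven characterisations of [6].

Recent work addresses different questions. Thielscher and Son [17] generalise postulates of iterated revision to several agents, and Belardinelli and Zhang [18] give a complete axiomatisation of a dynamic logic of contraction.

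## 6. Final Considerations

Sound systems for DPL can be combined because their theorems are closed under necessitation and every modality is a box. The proof uses no property of preference orders or belief change operators. The seven characterisations, with the corrected definitions, reduce to one comparison between two relations, plus the separation condition for Rec. Any further postulate of the form given in Definition 4 receives its axiom directly from Lemma 5.

As in [6], the result for lexicographic contraction goes in one direction only. The question raised there of when a combined system is complete is not addressed by our arguments.

## References

[1] C. Alchourrón, P. Gärdenfors, D. Makinson, On the logic of theory change: partial meet contraction and revision functions, *Journal of Symbolic Logic* 50 (1985) 510–530.

[2] A. Darwiche, J. Pearl, On the logic of iterated belief revision, *Artificial Intelligence* 89 (1997) 1–29.

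[3] K. Segerberg, Belief revision from the point of view of doxastic logic, *Bulletin of the IGPL* 3 (1995) 535–553.

[4] J. van Benthem, Dynamic logic for belief revision, *Journal of Applied Non-Classical Logics* 17 (2007) 129–155.

[5] P. Girard, *Modal Logic for Belief and Preference Change*, Ph.D. thesis, Stanford University, 2008.

[6] M. Souza, R. Vieira, Á. Moreira, Dynamic Preference Logic meets Iterated Belief Change: Representation Results and Postulates Characterization, arXiv preprint, January 2021. Our references are to this version.

[7] A. Grove, Two modellings for theory change, *Journal of Philosophical Logic* 17 (1988) 157–170.

[8] A. Nayak, M. Pagnucco, P. Peppas, Dynamic belief revision operators, *Artificial Intelligence* 146 (2003) 193–228.

[9] S. Chopra, A. Ghose, T. Meyer, K.-S. Wong, Iterated belief change and the recovery axiom, *Journal of Philosophical Logic* 37 (2008) 501–520.

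[10] R. Ramachandran, A. Nayak, M. Orgun, Three approaches to iterated belief contraction, *Journal of Philosophical Logic* 41 (2012) 115–142.

[11] M. Souza, Á. Moreira, Bringing belief base change into dynamic epistemic logic, arXiv:1912.10515, 2019.

[12] J. van Benthem, Two logical faces of belief revision, ILLC Report PP-2012-23, 2012.

[13] Y. Wang, Q. Cao, On axiomatizations of public announcement logic, *Synthese* 190 (2013) 103–134.

[14] M. Kracht, *Tools and Techniques in Modal Logic*, Elsevier, 1999.

[15] M. de Rijke, H. Sturm, Global vs. local in basic modal logic, in: *Proc. Nicht-klassische Formen der Logik*, XVIII. Deutscher Kongress für Philosophie, 1999.

[16] P. Blackburn, M. de Rijke, Y. Venema, *Modal Logic*, Cambridge University Press, 2001.

[17] M. Thielscher, T. C. Son, A study of belief revision postulates in multi-agent systems (extended version), arXiv:2605.02249, 2026.

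[18] G. Belardinelli, S. Zhang, Belief contraction in dynamic epistemic logic, arXiv:2606.31861, 2026.

## Appendix A. Proofs of the Results

**Proof of Lemma 5.** By (2), the formula in (b) fails at $w$ exactly when $w\vDash\beta$, some $\alpha$-world $u$ with $u\,R\,w$ satisfies $\neg\xi$ in $D'$, and no $\alpha$-world $x$ with $x\,S\,w$ does. This is exactly a failure of (a) for $w$ and $\neg\xi$. Every formula is equivalent to a negation, so (a) and (b) are equivalent.

Since $\mathsf P_S\,\xi$ implies $\mathsf P_S(\alpha\to\xi)$, (b) implies (c). Conversely, (c) applied to $\alpha\to\xi$ gives (b), because $\alpha\to(\alpha\to\xi)$ is equivalent to $\alpha\to\xi$. ∎

**Proof of Propositions 7 and 9.** Fix $M\in\mathfrak M$ and $\varphi$. Up to the equivalence (3), the schemata for DP1 and DP2 are form (c) of their transfer conditions, in the order listed. Those for DP3, DP4, CR3 and CR4 are form (b) of theirs. Lemma 5 settles these six cases.

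The second schema for Rec says that every world $\leq'$-below a $\varphi$-world is a $\varphi$-world, which is (Sep). Under (Sep), $x\leq'w$ and $x<'w$ are equivalent whenever $x\vDash\varphi$ and $w\vDash\neg\varphi$. The transfer condition for Rec is then equivalent to $\mathrm{Tr}(\varphi,\neg\varphi,U,<')$, whose form (c) is the first schema, again up to (3). ∎

**Proof of Fact 10.** (i) Let $M$ have two worlds $a<b$, with $p$ true only at $a$. Let $\mathfrak M=\{M\}$, and let $\star$ leave every model unchanged. This operator satisfies (DP2), so the schemata are valid by Proposition 7. For $\varphi=\bot$, $\xi=p$ and the pair $a<b$, the printed condition requires a $p$-world strictly above $a$. There is none.

(ii) Let $\mathfrak M$ consist of all preference models on $\{a,b,c\}$ in which every letter is true exactly at $a$ and $b$. The set of $\varphi$-worlds is then $\{a,b\}$, $\{c\}$, empty, or the whole model. For $M\in\mathfrak M$, let the relation of $\star(M,\varphi)$ be the identity together with:

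- $a\leq'c$, if the $\varphi$-worlds are exactly $a$ and $b$;
- $c\leq'a$ and $c\leq'b$, if the only $\varphi$-world is $c$;
- $a\leq'b$, otherwise.

Let $\star$ leave all other models unchanged, and put $\star^-(M,\varphi)=\star(M,\neg\varphi)$. Both operators are closed over $\mathfrak M$.

In the first of these three orders, $a$ and $b$ agree on all letters and each is its own only $\leq'$-predecessor. By induction on formulas, they satisfy the same static formulas there. Hence, whenever $u\vDash\varphi$ and $w\vDash\neg\varphi$, some $\varphi$-world $x<'w$ satisfies the same static formulas as $u$ in $\star(M,\varphi)$. Indeed, take $x=a$ in the first case and $x=c$ in the second; in the third there is no such pair $u,w$. Also, $\star$ satisfies (Sep). Thus $\star$ meets the static version of Rec-compliance, and $\star^-$ meets those of CR3- and CR4-compliance.

With either operator, $\xi=[\star\top]\langle<\rangle\top$ holds exactly at $b$ in every model of $\mathfrak M$. Choose $M\in\mathfrak M$ with $b<c$. In $\star(M,p)=\star^-(M,\neg p)$ we have $b\not\leq'c$. So $u=b$, $w=c$ and $\xi$ violate the transfer condition of Rec for $\star$ with input $p$, and those of CR3 and CR4 for $\star^-$ with input $\neg p$. By Propositions 7 and 9, the corresponding schemata are not all valid. ∎

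**Proof of Proposition 12.** Let $\chi\in\{\varphi,\neg\varphi\}$. By induction on $n$, $dg_\chi(n)$ holds at $w$ iff some chain of $n$ $\chi$-worlds ends at $w$. Since final segments of chains are chains, this means that $w\vDash\chi$ and $h(w)\geq n$. As $dg_\chi(n)$ implies $\chi$, the formula $\mu\,dg_\chi(n)$ is equivalent to $dg_\chi(n)\wedge\neg dg_\chi(n+1)$. Thus $H_n$ holds exactly at the worlds of height $n$.

Suppose $h(w)=n$. By compliance, $u\leq'w$ iff $h(u)\leq n$. For such $u$, compliance also gives $w\leq'u$ iff $h(u)=n$. Hence $u<'w$ iff $h(u)<n$. Both schemata now follow from (2). ∎

**Proof of Theorem 14.** Let $\Gamma=\bigcup_i Log(\Sigma_i)$, and call a point of any dynamic model *good* if it satisfies every formula of $\Gamma$. If $\xi\in\Gamma$ then $\Box\xi\in\Gamma$ for every box, so by (1) every successor of a good point is good. By (1) again, the set $\Theta$ of formulas true at all good points is therefore closed under necessitation. It is also closed under *modus ponens* and contains every $\Sigma_i$, so $Log(\bigcup_i\Sigma_i)\subseteq\Theta$. By the soundness of each $\Sigma_i$, every point of a model in $\bigcap_i\mathfrak D_i$ is good, so $\Theta\subseteq Log(\bigcap_i\mathfrak D_i)$. ∎

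**Proof of Corollary 15.** For $X\in Q$, let $\mathfrak C_X$ consist of the $\mathfrak M$-$X$-compliant operators closed over $\mathfrak M$. By Proposition 7, 9 or 12, the schemata for $X$ are valid in $\langle\mathfrak M,\mathfrak C_X\rangle$. By closure, successors of points of this class are again points of it. So necessitation, like *modus ponens*, preserves validity in the class, and the schemata are sound for it. Apply Theorem 14. ∎
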